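# Speeding Up HMM Decoding and Training by Exploiting Topology: A Conditional Dichotomy for Sparse Models with Self-Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, under a form of the Strong Exponential Time Hypothesis (SETH), the sparse transition graphs on which Viterbi's algorithm can be beaten by a polynomial factor. The alphabet is fixed, every state may have a self-loop, and log-probabilities have logarithmically many bits. Sparse families include all planar, bounded-degree and nowhere dense ones. Call a family of $k$-state topologies *hub-dominated* if, for some constants $d$ and $\delta>0$, deleting $O(k^{1-\delta})$ states leaves no walk through more than $d$ distinct states. For every sparse hub-dominated family we decode any sequence of length $n\ge k$ exactly in expected time $\tilde O(nk^{1-\varepsilon})$, for some $\varepsilon>0$. This is polynomially less than the size of the dynamic programming table. The same bound holds for the likelihood and for a Baum-Welch iteration, up to inverse-polynomial relative error. For every family that is not hub-dominated, and at least four letters, decoding in time $O((nk)^{1-\varepsilon})$ would make SETH fail on infinitely many input lengths.

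**Key words:** HMM, Viterbi, topology, dynamic programming, fine-grained complexity

## 1 Introduction

Large Hidden Markov Models (HMMs) are usually assembled from small parts, and only a few of the possible transitions are allowed. The graph of allowed transitions is the *topology* of the model. With $k$ states, $m\ge k$ transitions and $n$ observations, the Viterbi algorithm (VA) [20] decodes in $O(nm)$ time. The forward algorithm and an iteration of Baum-Welch training [4] have the same cost.

In 1997, Buchsbaum and Giancarlo [6] asked whether the topology can be used to do better. Mozes, Weimann and Ziv-Ukelson [17] (see also [16]) approached this problem through the sequence instead. They cross a repeated substring in a single step, which saves a logarithmic factor on arbitrary sequences when $k$ is small, and more on compressible ones.

Several other speedups are known. Cairo, Farina and Rizzi [7] save a logarithmic factor for dense models. Special transition scores [12] and bounded ambiguity [9] bring the cost down to about $k$ per letter. For dense unweighted automata, Jin [15] obtained a polynomial speedup by fast matrix multiplication. For a sparse model, however, VA already spends only about $k$ per letter. A polynomial speedup must then skip almost all of the $nk$ table entries.

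On the negative side, Backurs and Tzamos [3] gave lower bounds based on the APSP and weighted clique hypotheses, the first of which has since been refuted [1]. Under SETH, particular sparse automata are hard to simulate [2,11]. These reductions choose their own graphs, so they do not decide whether a given topology can be exploited. The closest classification we know of is that of unweighted regular expressions by the nesting of their operators [2,5]. Here we ask: exactly which topologies admit a polynomial speedup, for all scores and all sequences?

**Our results.** We answer this question for all sparse families of topologies, when the alphabet is fixed, self-loops are allowed and scores have $O(\log nk)$ bits.

1. For a sparse hub-dominated family and any $\eta>0$, there is $\varepsilon>0$ such that exact decoding takes expected time $\tilde O(nk^{1-\varepsilon}+k^{1+\eta})$ (Theorem 1). The sequence need not be compressible.
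2. The same bound holds for an iteration of Viterbi training. With inverse-polynomial relative error, it also holds for the likelihood and for an iteration of Baum-Welch (Theorem 2).
3. If a family is not hub-dominated and there are at least four letters, neither decoding nor the likelihood admits time $O((nk)^{1-\varepsilon})$, at any polynomial relation between $n$ and $k$ (Theorem 3). This assumes that SETH holds at all large input lengths.

Our exponent $\varepsilon$ is small, and we make no claim about practical running times. Under the same hypothesis, $\varepsilon$ must tend to zero as $d$ grows. Dense topologies are covered by the lower bound but are not classified.

**Roadmap.** Section 2 gives the definitions. Section 3 rewrites the dynamic programs so that many small submodels share their work. Section 4 carries out the shared work geometrically, and Section 5 shows that sparse hub-dominated topologies always contain enough of it. Training is treated in Section 6 and the lower bound in Section 7.

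## 2 Preliminaries

Let $\Sigma$ be a fixed alphabet and $X=x_1\cdots x_n\in\Sigma^n$. An HMM has initial scores $\pi(i)$, transition scores $w(i,j)$ from state $i$ to state $j$, and emission scores $e_i(\sigma)$. Scores are natural logarithms of probabilities, although we do not require normalization. Each is either $-\infty$ or a fixed-point number with $O(\log nk)$ bits. Only finite transition scores are listed in the input. We use a word RAM, and $\tilde O$ hides a fixed power of $\log nk$.

**The Dynamic Programs.** The score of a path $s_1,\dots,s_n$ is
$$\pi(s_1)+\sum_{t=1}^n e_{s_t}(x_t)+\sum_{t=2}^n w(s_{t-1},s_t). \tag{1}$$
*Decoding* finds a path of maximum score. The *likelihood* $Z$ is the sum of $\exp(\text{score})$ over all paths. We write $\oplus$ for either $\max$ or the operation $\ln(e^x+e^y)$. Both tasks compute the $\oplus$ of all path scores, and addition distributes over either operation.

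**Topologies.** The topology $G$ has an edge $i\to j$ whenever $i\ne j$ and $w(i,j)$ is finite. It places no restriction on self-loops. A *family* is a set of topologies closed under isomorphism, deleting edges and adding isolated vertices. Taking this closure affects neither definition below. Degrees refer to the underlying simple undirected graph, and $k$ is the number of vertices of $G$.

**Definition 1 (Sparse Family).** *Let $\nabla_d(G)$ be the maximum of $|E(F)|/|V(F)|$ over simple graphs $F$ that occur in the underlying graph of $G$ with each edge subdivided at most $d$ times. A family is* sparse *if, for every fixed $d$, its members satisfy $\nabla_d(G)\le k^{o(1)}$.*

This covers graphs of maximum degree $k^{o(1)}$ and all nowhere dense classes [18], among them planar graphs and graphs of bounded treewidth. On a sparse family VA takes $nk^{1+o(1)}$ time.

**Definition 2 (Hub-Dominated Family).** *A set $H$ is a $d$-hub set if no directed walk in $G-H$ visits more than $d$ distinct states. Let $\tau_d(G)$ be the least size of such a set. A family is* hub-dominated *if $\tau_d(G)=O(k^{1-\delta})$ throughout the family, for some constants $d\ge1$ and $0<\delta\le1$.*

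**Observation 1.** *Take a maximal collection of vertex-disjoint walks, each visiting exactly $d+1$ distinct states. Their union is a $d$-hub set, and their number lies between $\tau_d(G)/(d+1)$ and $\tau_d(G)$.*

Indeed, a walk through more than $d$ states has a prefix through exactly $d+1$, and every $d$-hub set meets each walk of the collection.

**A motivating example.** A *word loop* consists of one junction state and many word models of at most $d$ states each, all with their own scores. A path leaves the junction, passes through a word and returns. The junction alone is a $d$-hub set, so our algorithm spends polynomially less time per letter than there are words. Mixtures of small HMMs are also hub-dominated, as are acyclic networks of bounded depth.

A left-to-right chain is not hub-dominated, although it is planar and has treewidth one. Depth does not decide the matter either. A union of $k^{0.99}$ equal two-way stars is hub-dominated, while a union of $k/\log k$ equal two-way stars is not.

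## 3 Exploiting Repeated Count Vectors in the Decoding Stage

Like [17], we cross a block of $\ell$ letters at once. There are exponentially many words of length $\ell$, so substrings need not repeat unless they are short. The score of a path, however, depends only on how often it uses each parameter. In a small submodel there are only polynomially many such count vectors. This fact underlies the parametric inference of Pachter and Sturmfels [19]. We use it to share work between submodels that keep interacting with the rest of the HMM during the block.

Add two *terminal* states, $\mathit{in}$ and $\mathit{out}$, which are occupied exactly at times $0$ and $n+1$ and have emission score $0$. Set $w(\mathit{in},i)=\pi(i)$ and $w(i,\mathit{out})=0$. Fix a set $U$ of *anchors* that contains the terminals, such that every walk avoiding $U$ visits at most $r$ states, for a constant $r$. An *excursion* is a subpath from an anchor $h$ to an anchor $h'$ whose interior is nonempty and avoids $U$.

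**Definition 3 (Route and Bundle).** *The* route *of an excursion is $g=(h;v_1,\dots,v_p;h')$, where $v_1,\dots,v_p$ are its distinct interior states in order of first visit. The vector $\theta_g$ lists the finite scores among*
$$w(h,v_1),\quad w(v_i,v_j),\quad w(v_i,h'),\quad e_{v_i}(\sigma).$$
*A* bundle *is a set of routes with the same $h$, $h'$ and $p$, and with finite scores in the same positions.*

The dimension $D$ of $\theta_g$ is bounded in terms of $r$ and $|\Sigma|$.

The excursions with route $g$ correspond bijectively to the runs of a small automaton. Its *control state* $(i,j)$ means that the path is at $v_i$ and has visited exactly $v_1,\dots,v_j$. A run enters at $(1,1)$. It moves from $(i,j)$ to $(i',j)$ with $i'\le j$, or to $(j+1,j+1)$ if $j<p$. It may exit only when $j=p$. Moves and emissions of score $-\infty$ are forbidden. All routes of a bundle share this automaton.

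Each bundle has its own block length $\ell$. Its *checkpoints* are $0,\ell,2\ell,\dots$ and $n+1$. Cut each excursion into *pieces* at the checkpoints in its interior. A piece in the block between consecutive checkpoints $T$ and $T'$ has two *ports*:

- It starts at $h$ at a time $s\in[T,T')$, or in a control state $\phi$ at time $T$.
- It ends at $h'$ at a time $t\in(T,T']$, or in a control state $\psi$ at time $T'$.

Its *count vector* $c$ records the number of uses of each coordinate of $\theta_g$. An emission at a checkpoint is charged to the piece that ends there. Emissions of anchors are not charged to pieces.

**Observation 2.** *A piece with count vector $c$ has score $\langle\theta_g,c\rangle$ on route $g$, and $c\in\{0,\dots,\ell\}^D$. The number $\mu(\alpha,\beta,c)$ of pieces with ports $\alpha,\beta$ and count vector $c$ is the same for all routes of the bundle.*

Let $\lambda(\alpha,\beta,c)$ be the $\oplus$ of $\mu(\alpha,\beta,c)$ zeros. It is $-\infty$ if $\mu=0$. Otherwise it is $0$ for decoding and $\ln\mu$ for the likelihood.

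Let $f_t(h)$ be the $\oplus$ of the scores of all partial paths that reach anchor $h$ at time $t$. Let $F_T(g,\phi)$ be the corresponding value for partial paths that have entered route $g$ and are in control state $\phi$ at checkpoint $T$. At time $0$, all values are $-\infty$ except $f_0(\mathit{in})=0$.

At the start of a block we summarize the bundle by computing, for all $c$ and $\phi$,
$$R(c)=\bigoplus_g\langle\theta_g,c\rangle,\qquad R_\phi(c)=\bigoplus_g\big(F_T(g,\phi)+\langle\theta_g,c\rangle\big). \tag{2}$$
During the block, the bundle's contribution to $h'$ at time $t$ is
$$z(t)=\bigoplus_{T\le s<t,\;c}\big(f_s(h)+\lambda(s,t,c)+R(c)\big)\;\oplus\;\bigoplus_{\phi,c}\big(\lambda(\phi,t,c)+R_\phi(c)\big). \tag{3}$$
No individual route appears in (3). The routes are brought up to date only at the end of the block:
$$\begin{aligned}F_{T'}(g,\psi)={}&\bigoplus_{s,c}\big(f_s(h)+\lambda(s,\psi,c)+\langle\theta_g,c\rangle\big)\\&\oplus\;\bigoplus_\phi\Big(F_T(g,\phi)+\bigoplus_c\big(\lambda(\phi,\psi,c)+\langle\theta_g,c\rangle\big)\Big).\end{aligned} \tag{4}$$
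The anchors are updated at every step:
$$f_t(h')=e_{h'}(x_t)+\Big(\bigoplus_{h\in U}\big(f_{t-1}(h)+w(h,h')\big)\;\oplus\bigoplus_{\text{bundles ending at }h'}z(t)\Big). \tag{5}$$

Equations (3)–(5) classify partial paths by their last piece or last anchor transition. They follow from Observation 2 and distributivity. Every complete path has a unique decomposition into anchor transitions and pieces of routes, so $f_{n+1}(\mathit{out})$ is the desired value for either choice of $\oplus$.

The algorithm has four steps.

(I) *Anchor Selection:* choose $U$.

(II) *Bundling:* list the routes allowed by the topology and partition them into bundles.

(III) *Encoding:* compute $\lambda$ for every bundle and block.

(IV) *Propagation:* evaluate (2)–(5) in order of increasing time.

## 4 Acceleration via Point Location

We now show that a bundle of $K$ routes costs polynomially less than $K$ per letter. We need the following classical result.

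**Fact 1 (Dobkin and Lipton [10]).** *Given $M$ affine functions in fixed dimension, one can construct in $M^{O(1)}$ arithmetic operations a partition of space into $M^{O(1)}$ cells, on each of which every function has a constant, known sign. The cell of a query point is found in $O(\log M)$ operations.*

The construction has one round of projection per dimension, so bit lengths grow by a constant factor. The first half of the next proof is a standard use of point location, as in [22]. The second half uses the random-order argument of [8].

**Lemma 1.** *Let $\theta_1,\dots,\theta_K$ be points and $L_1,\dots,L_N$ affine functions in fixed dimension, with $O(\log nk)$-bit coefficients and $K,N\le(nk)^{O(1)}$. All row and column maxima of the matrix $(L_i(\theta_g))_{g,i}$, and positions attaining them, can be found in expected time $\tilde O(K+N^{O(1)})$.*

*Proof.* For the rows, apply Fact 1 to the differences $L_i-L_j$. Store a maximizing index with each cell, and locate the $K$ points.

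For the columns, process the points in uniformly random order. Maintain the current maximum $u_i$ of each column, initialized from the first point. Maintain also the row structure for the functions $L_i-u_i$. A single query tells whether the next point increases any $u_i$. If it does, update all the $u_i$ and rebuild the structure. The $j$th point strictly increases a given column with probability at most $1/j$. The expected number of rebuilds is therefore at most $N(1+\ln K)$. □

**Time and Space Complexity Analysis.** Let $m_U$ be the number of anchors plus the number of transitions between anchors.

**Lemma 2.** *There is a constant $\rho>1$, depending only on $r$ and $|\Sigma|$, such that for bundles of sizes $K_1,K_2,\dots$, steps III and IV find an optimal path in expected time and space*
$$\tilde O\Big(n\,m_U+n\sum_i K_i^{1-1/\rho}+\sum_i K_i\Big). \tag{6}$$

*Proof.* Consider one block of a bundle of size $K$. Dynamic programming over the start port, time, control state and count vector computes $\mu$ in $\ell^{O(1)}$ time. It also gives one run for every nonzero entry.

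Discard terms equal to $-\infty$. The values (2) are column maxima, with $F_T(g,\phi)$ appended to $\theta_g$ as one more coordinate. The maxima over $(s,c)$ and over $c$ in (4) are row maxima. Since there are $O(1)$ control states, we make $O(1)$ calls to Lemma 1, each with $N=\ell^{O(1)}$. All values (3) of the block are computed directly in $\ell^{O(1)}$ time.

A block thus costs $\tilde O(K+\ell^\rho)$ for a suitable $\rho$. With $\ell=\lceil K^{1/\rho}\rceil$, the $\lceil(n+1)/\ell\rceil$ blocks cost $\tilde O(nK^{1-1/\rho}+K)$ in total. Equation (5) adds $O(m_U)$ per letter, and $O(1)$ per bundle per letter.

Store the position of every maximum. Tracing back from $f_{n+1}(\mathit{out})$ gives the anchor transitions of an optimal path, and the route, ports and count vector of each of its pieces. The stored runs supply the remaining states. □

## 5 Acceleration via Degree Gaps

The bound (6) is useful when there are few routes and far fewer bundles. A hub set alone does not ensure this, because high-degree states outside it may create too many routes. Making all states above one degree threshold into anchors may instead create too many bundles. We use several thresholds, and let each excursion choose a range of degrees that it avoids.

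**Theorem 1.** *Fix $\Sigma$, a sparse hub-dominated family and $\eta>0$. There is $\varepsilon>0$ such that every HMM with topology in the family can be decoded exactly, on every sequence, in expected time $\tilde O(nk^{1-\varepsilon}+k^{1+\eta})$.*

Let $d,\delta$ be as in Definition 2. Put
$$\kappa=1+\nabla_d(G)=k^{o(1)},\qquad \zeta=\min\{\delta,\;\eta/(d+2)\}.$$
Any set of $N$ states spans at most $\kappa N$ undirected edges.

**Finding hubs.** First put into $H$ all states of degree greater than $k^\zeta$. The remaining graph has $O(k^{1+d\zeta})$ connected sets of $d+1$ states. List them, and add a set to $H$ whenever it is disjoint from the current $H$ and is the vertex set of a walk. By Observation 1, the result is a $d$-hub set of size $O(\kappa k^{1-\zeta})$.

**Choosing anchors.** Take $\rho$ from Lemma 2 for $r=d\,2^d$. Define thresholds by
$$\Delta_{d+1}=k^\zeta,\qquad \Delta_{j+1}=\Delta_j^{\rho(d+2)}\quad(0\le j\le d).$$
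*Band* $j$ consists of the states outside $H$ with degree in $(\Delta_j,\Delta_{j+1}]$. Let $H^+$ be $H$ together with the terminals. A maximal stretch of a path outside $H^+$ visits at most $d$ states, so it misses one of the $d+1$ bands. Its *level* is the least index of a band that it misses.

We build an expanded model that guesses the level and verifies it. Its states are those of $H^+$, and triples $(v,j,S)$ such that $v\notin H^+$, $v$ is not in band $j$, and $S\subseteq\{0,\dots,j-1\}$. Let $S_j(v)=\{i\}$ if $v$ lies in a band $i<j$, and let $S_j(v)=\emptyset$ otherwise. Transitions within $H^+$ are unchanged. The other original transitions, including self-loops, give rise to
$$h\to(v,j,S_j(v)),\qquad (u,j,S)\to(v,j,S\cup S_j(v)),\qquad (u,j,\{0,\dots,j-1\})\to h,$$
where $h\in H^+$. All scores are inherited.

A stretch tagged with $j$ avoids band $j$, and it can return to $H^+$ only after meeting every lower band. So $j$ must be its level, and the sets $S$ are then determined. Complete paths of the two models are therefore in score-preserving bijection. Each original state has $O(1)$ copies.

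The anchors are $H^+$ and the triples $(v,j,S)$ with $\deg v>\Delta_{j+1}$. Every other triple of level $j$ has $\deg v\le\Delta_j$. A walk avoiding the anchors stays in one level and visits at most $d\,2^d$ triples, as Section 3 requires. We form maximal bundles separately within each level.

Let $U_j$ be the union of $H$ and the original states of degree greater than $\Delta_{j+1}$. Then
$$|U_j|+1=O(\kappa k/\Delta_{j+1}). \tag{7}$$

**Lemma 3.** *Level $j$ has $O(k\Delta_j^{d+1})$ routes, which can be listed in $\tilde O(k\Delta_j^{d+1})$ time. They form $O(\kappa^2k\Delta_j^{d+1}/\Delta_{j+1})$ bundles.*

*Proof.* Call a state *light* if it is outside $H$ and has degree at most $\Delta_j$. The interior of a route projects to a connected set of at most $d$ light states. There are $O(k\Delta_j^{d-1})$ such sets. Each end of the route is a terminal or a copy of a neighbor of the set, which gives $O(\Delta_j)$ choices per end. The order and the tags give $O(1)$ further choices. Each candidate is tested in $\tilde O(1)$ time.

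An unordered pair of projected ends accounts for $O(1)$ bundles. There are $O(|U_j|+1)$ pairs that contain a terminal or have equal ends. Let $P$ be the number of remaining pairs that occur. For each of them, choose a simple path of $G$ joining its ends, with at most $d$ interior states, all light.

Every edge of such a path has a light endpoint, so each light state lies on $O(\Delta_j^{d+1})$ of the chosen paths. We can therefore greedily select $\Omega(P/\Delta_j^{d+1})$ paths with disjoint interiors. They form a subdivision of a simple graph on $U_j$, with each edge subdivided at most $d$ times. By Definition 1, their number is at most $\kappa|U_j|$. Hence $P=O(\kappa|U_j|\Delta_j^{d+1})$, and (7) completes the proof. □

**Time and Space Complexity Analysis.** Steps I and II take $\tilde O(k^{1+\eta})$ time, and this also bounds the last term of (6). All nonterminal anchors project into $U_0$, so
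$$m_U=O(\kappa(|U_0|+1))=O(\kappa^2k/\Delta_1).$$
If a level has $K$ routes in $B$ bundles, concavity gives $\sum_iK_i^{1-1/\rho}\le B^{1/\rho}K^{1-1/\rho}$. By Lemma 3, for level $j$ this is
$$O\big(\kappa^2k\,\Delta_j^{d+1}\,\Delta_{j+1}^{-1/\rho}\big)=O(\kappa^2k/\Delta_j).$$
The expected time and space are thus $\tilde O(n\kappa^2k/\Delta_0+k^{1+\eta})$. Since $\Delta_0$ is a fixed positive power of $k$ and $\kappa=k^{o(1)}$, Theorem 1 follows. □

## 6 The Training Problem

A training iteration counts the uses of every transition and emission, and normalizes the counts. Viterbi training counts along an optimal path. Baum-Welch takes expected counts, where a path has probability $\exp(\text{score})/Z$. Both require $Z>0$, which decoding detects.

**Theorem 2.** *Under the assumptions of Theorem 1, there is $\varepsilon>0$ such that the following can be computed in expected time $\tilde O(nk^{1-\varepsilon}+k^{1+\eta})$:*

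1. *the counts of Viterbi training, exactly;*
2. *the likelihood and all Baum-Welch counts, to relative error $(nk)^{-b}$ for any fixed $b$, represented by their logarithms.*

### 6.1 Viterbi training

Theorem 1 returns an optimal path. One scan of this path gives the counts.

### 6.2 Baum-Welch training

Now let $x\oplus y=\ln(e^x+e^y)$. Sections 3 and 5 apply unchanged, since they represent every path exactly once. We need a counterpart of Lemma 1. It uses local Taylor expansions, as the fast Gauss transform does [13], with the groups of points supplied by Fact 1.

**Lemma 4.** *In the setting of Lemma 1, the $\oplus$ of every row and every column can be computed to additive error $(nk)^{-b}$, for any fixed $b$, in expected time $\tilde O(K+N^{O(1)})$.*

*Proof.* First compute the maxima. For the row problem, subtract each row's maximum by appending it as a coordinate of the point. For the column problem, subtract each column's maximum from its function. All entries are now at most $0$, and every required sum of exponentials is at least $1$. It suffices to approximate each exponential within $O(e^{-\Lambda})$, for a suitable integer $\Lambda=O(\log nk)$.

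Apply Fact 1 to the functions $L_i+j$ for $0\le j\le\Lambda$, and group the points by cell. Fix a group and a point $\theta^*$ in it. For each $i$, either $L_i<-\Lambda$ on the whole group, or $|L_i(\theta)-L_i(\theta^*)|\le1$ on the whole group. In the first case, set $Q_i=0$. In the second, set
$$Q_i(\theta)=E_i\sum_{j=0}^{J}\frac{(L_i(\theta)-L_i(\theta^*))^j}{j!},$$
where $E_i$ is a dyadic number within $e^{-\Lambda}$ of $\exp L_i(\theta^*)$. For a suitable $J=O(\Lambda)$, we have $|Q_i-\exp L_i|=O(e^{-\Lambda})$ on the group.

The dimension is fixed, so $Q_i$ has $\tilde O(1)$ monomials. Over a common denominator, its coefficients have $\tilde O(1)$ bits, and we compute with them exactly. For the rows, form $\sum_iQ_i$ and evaluate it at each point of the group. For the columns, sum each monomial over the group, substitute these sums into each $Q_i$, and add the results over all groups. A group of $K'$ points costs $\tilde O(K'+N)$, and there are $(N\Lambda)^{O(1)}$ groups. □

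*Proof of Theorem 2(2).* Evaluate (2)–(5) with Lemma 4 in place of Lemma 1, rounding to $O(\log nk)$ bits. Each term contains at most one quantity that depends on earlier forward values. The operation $\oplus$ does not increase the maximum additive error of its arguments. Errors therefore accumulate linearly along dependency chains, which have length $O(n)$. Raising the precision by a factor $O(n)$ gives $\ln Z$ to the required accuracy.

Compute backward values for the anchors, and for the control states at checkpoints, in the same way. This exchanges the start and end ports and processes time in decreasing order.

Now fix a block, a route $g$ and a coordinate $i$ of $\theta_g$. Let $\mathrm{pre}_g(\alpha)$ be the forward value at start port $\alpha$. Let $\mathrm{suf}_g(\beta)$ be the $\oplus$ of all continuations from end port $\beta$, including the anchor's emission if $\beta$ is an anchor port. Every use of coordinate $i$ belongs to exactly one piece. Its expected number of uses in the block is therefore
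$$\frac1Z\sum_{\alpha,\beta,c}c_i\,\mu(\alpha,\beta,c)\,\exp\big(\mathrm{pre}_g(\alpha)+\langle\theta_g,c\rangle+\mathrm{suf}_g(\beta)\big). \tag{8}$$
At anchor ports, $\mathrm{pre}_g$ and $\mathrm{suf}_g$ do not depend on $g$. There are only $O(1)$ other ports. Split (8) according to whether each port is an anchor port or a specified control state, and factor out the values at control states. What remains is $O(1)$ row sums, which Lemma 4 evaluates for all $g$ together.

Counts for anchor emissions and for transitions between anchors follow directly from the forward and backward values, in $\tilde O(nm_U)$ time. Finally, add every count to the original parameter from which it was inherited. All these sums have nonnegative terms, so they preserve relative error.

Each block still costs $\tilde O(K+\ell^\rho)$, possibly with a larger constant $\rho$. The analysis of Section 5 applies with this constant. □

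## 7 Topologies That Cannot Be Exploited

An arbitrary family may have its hard members only at rare sizes. We therefore use SETH in its almost-everywhere form.

**Hypothesis (SETH).** *For every $\gamma>0$ there is $q$ such that no bounded-error algorithm running in time $O(2^{(1-\gamma)v})$ decides all $v$-variable $q$-SAT instances for infinitely many $v$.*

**Theorem 3.** *Assume this hypothesis. Let $|\Sigma|\ge4$, and consider any family that is not hub-dominated. For all $\alpha,\varepsilon>0$, no bounded-error algorithm computes the maximum path score on this family in time $O((nk)^{1-\varepsilon})$ when $n=\lceil k^\alpha\rceil$. The same holds for computing $\ln Z$ within additive error $1$.*

By Observation 1, such a family contains many disjoint walks. We have no control over their shape, and each may have only a constant number of states. We show that every such walk can test the orthogonality of long vectors.

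### 7.1 A gadget on an arbitrary walk

Let $d\ge2$, and take $d+1$ states that form the vertex set of a walk. Choose a shortest walk $u_0,\dots,u_L$ with this vertex set, and name the states $0,\dots,d$ in order of first visit. By minimality, $u_0=0$ and $u_L=d$ each occur only once. No state repeats between two consecutive first visits, so $L\le d^2$. We call this sequence of names the *pattern*.

Let $B$ be a power of two, and let $y,z$ be Boolean vectors consisting of $d-1$ chunks of $\log_2B$ bits each. Identify the possible chunks with $1,\dots,B$, and write $y_j$ and $z_j$ for the $j$th chunks. The model will encode $y$ and the sequence will encode $z$. Set
$$M=8d^2B^2,\qquad W=2M+3d^2(L+1)+1,\qquad R=LW+2M+L+1.$$

**The model.** The letters are $\mathtt a,\mathtt b,\mathtt c,\#$. Self-loops have score $0$, edges of the walk have score $-W$, and all other transitions are forbidden. States $0$ and $d$ emit every letter with score $0$. For $1\le j<d$, let $i<j$ be the state from which the walk first enters $j$, and put
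$$e_j(\mathtt a)=2j,\quad e_j(\mathtt b)=-j^2,\quad e_j(\mathtt c)=e_i(\mathtt c)-2(j-i)(2y_j-1),\quad e_j(\#)=-\infty.$$

**The sequence.** The *control word* $C_i$ consists of $2R$ copies of the *period* $\mathtt a^i\mathtt b$. Staying in a state $j<d$ for one such period scores $i^2-(i-j)^2$.

The *data word* for $j$ is a concatenation of factors indexed by $\nu=1,\dots,B$. The factor is $\mathtt c\,\mathtt a^{2\nu}$ if chunk $\nu$ is orthogonal to $z_j$, and $\mathtt a\,\mathtt c\,\mathtt a^{2\nu-1}$ otherwise. The *record* of $z$ is
$$Y_z=D_1C_{u_1}D_2C_{u_2}\cdots D_{L-1}C_{u_{L-1}},$$
where $D_t$ is the data word for $u_t$ if step $t$ is the first visit to $u_t$, and is empty otherwise. For fixed $d$, a record has length $O(B^2)$.

Let $V(y,z)$ be the best score of a path on $\#Y_z\#$ that starts in state $0$ and ends in state $d$.

**Lemma 5.** *We have $V(y,\mathbf 0)\ge2$. If $y$ and $z$ are orthogonal, then $V(y,z)=V(y,\mathbf 0)$. Otherwise $V(y,z)\le V(y,\mathbf 0)-1$.*

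*Proof.* We first show that an optimal path follows the walk. Since $|e_j(\mathtt c)|\le4dB$, the total emission score of any path on the data words has absolute value at most $M$. The emission score on one period is at most $3d^2$.

Put $\Gamma=2R\sum_{t=1}^{L-1}u_t^2$. The path that spends all of $D_tC_{u_t}$ in state $u_t$ scores at least $\Gamma-LW-M\ge2$. Suppose an optimal path changes state $s$ times and spends $f$ whole periods in a single wrong state. Each such period loses at least $1$, so the path scores at most $\Gamma-f-s(W-3d^2)+M$. Hence
$$f+s(W-3d^2)\le LW+2M.$$
The choice of $W$ gives $s\le L$, and then $f+s<R$. Thus each half of each $C_{u_t}$ contains a period spent entirely in $u_t$.

The path therefore visits $u_0,\dots,u_L$ in order, which uses all of its $L$ changes. Cut the sequence at the midpoints of the control words. In the $t$th resulting segment, the path changes state exactly once, from $u_{t-1}$ to $u_t$. The positions of these changes can be optimized independently, and segments without a data word do not depend on $z$.

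Consider a segment containing the data word for $j$, with a change from $i$ to $j$. Ignore the initial $\#$ if there is one. Extend $\Phi=e_i-e_j$ additively to words. The letter counts of the segment do not depend on $z$. So its best score is a term independent of $z$, plus the maximum of $\Phi$ over the prefixes at which the change can occur. With $\mu=2(j-i)>0$, we have
$$\Phi(\mathtt a)=-\mu,\quad \Phi(\mathtt c)=\mu(2y_j-1),\quad \Phi(\mathtt a^i\mathtt b)=(j-i)^2,\quad \Phi(\mathtt a^j\mathtt b)=-(j-i)^2.$$
Within a period, the prefix value decreases until the last letter. It follows that no prefix ending before the data word exceeds the value at its start. Likewise, no prefix ending after the data word exceeds the value at its end.

Suppose $z=\mathbf 0$. The prefix value peaks just after each $\mathtt c$, and the first peak exceeds the value at the start of the data word. Peak $\nu+1$ minus peak $\nu$ equals $\mu(2y_j-1-2\nu)$. Hence the unique maximum is peak $\nu=y_j$.

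For general $z$, exchanging the first two letters of factor $\nu$ lowers the value at peak $\nu$ and changes no other prefix value. The maximum is therefore unchanged if $y_j$ is orthogonal to $z_j$. Otherwise it decreases, by at least $1$ since all scores are integers. Summing over the segments proves the lemma. □

### 7.2 The reduction

We use the sparsification lemma [14]: for all $q$ and $\gamma>0$ there is $C$ such that a $q$-CNF formula on $v$ variables can be rewritten, in time $2^{\gamma v}v^{O(1)}$, as a disjunction of at most $2^{\gamma v}$ CNF formulas with at most $Cv$ clauses each.

*Proof of Theorem 3.* Suppose such an algorithm exists. We may assume $\varepsilon\le\min\{1,\alpha\}/(1+\alpha)$, so that $n+k=O((nk)^{1-\varepsilon})$. Put $\gamma=\varepsilon/10$. Fix any $q$, take $C$ from the sparsification lemma, and choose $d\ge2$ with $d-1\ge4C(1+\alpha)/\gamma$.

The family has arbitrarily large members with $\tau_d(G)\ge k^{1-\gamma/2}$. Pad them with isolated states until $k$ is a power of two. There are finitely many patterns. By Observation 1, there is therefore one pattern such that, for infinitely many $j$, a member with $k=2^j$ states contains at least $k^{1-\gamma}$ disjoint copies of it. Fix this pattern. The graph consisting only of these copies and isolated states also belongs to the family.

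For each such $j$ we solve $q$-SAT on $v=\lfloor(1+\alpha-3\gamma)j\rfloor$ variables. This expression is strictly increasing in $j$, so $v$ determines $j$.

For each sparse formula, split the variables as in [21], here into the first $v_1=\lceil(1-2\gamma)j\rceil$ and the remaining $v_2\le(\alpha-\gamma)j$. Represent each partial assignment by the indicator vector of the clauses that it does not satisfy. The formula is satisfiable exactly when a vector $y$ from the first part is orthogonal to a vector $z$ from the second. After padding with zeros, the vectors split into $d-1$ chunks, with
$$B=2^{\lceil Cv/(d-1)\rceil},\qquad B^2=O(k^{\gamma/2}).$$

Give each $y$ its own copy of the pattern, with the scores of Section 7.1. State $0$ of this copy gets initial score $-V(y,\mathbf 0)$, which we compute by running VA on the copy. All other initial scores are $-\infty$. Let $X$ list all records $Y_z$, with $\#$ between them and at both ends. For large $j$, its length is at most $k^\alpha$, and we pad it with $\#$ to length $n$. The construction takes $\tilde O(n+k)$ time, and all scores have $O(\log nk)$ bits.

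Within a copy, no edge enters state $0$, no edge leaves state $d$, and only these two states emit $\#$. A path of finite score therefore either stays in state $0$ and scores at most $-2$, or crosses from $0$ to $d$ within a single record. By Lemma 5, the maximum score is $0$ if an orthogonal pair exists, and at most $-1$ otherwise.

For the likelihood, multiply all scores by $\lceil n\ln k\rceil+3$. There are at most $k^n$ paths, so the two cases give $\ln Z\ge0$ and $\ln Z\le-3$.

We stop the assumed algorithm at its time bound, and repeat it to reduce the error. The total time is
$$2^{\gamma v}\,2^{(1+\alpha)(1-\varepsilon)j}\,v^{O(1)}\le 2^{\left(\gamma+\frac{1-10\gamma}{1-3\gamma}\right)v}\,v^{O(1)}=O\big(2^{(1-5\gamma)v}\big).$$
Since $\gamma$ does not depend on $q$, this contradicts the hypothesis. □

Taking $\alpha$ large absorbs any polynomial preprocessing of the model. Theorems 1–3 therefore give the classification.

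**Corollary 1.** *Assume SETH in the form above. Fix an alphabet of at least four letters and a sparse family, with self-loops allowed. Decoding is possible in expected time $\tilde O(nk^{1-\varepsilon}+k^{O(1)})$ for some $\varepsilon>0$ if and only if the family is hub-dominated. The same equivalence holds for computing the likelihood to inverse-polynomial relative error.*

### 7.3 Remarks on the parameters

**The saving must shrink with $d$.** Given $\varepsilon$, take $q$ from the hypothesis with saving $5\gamma$, and use a directed path as the pattern. The proof then gives a constant $d$ for which mixtures of left-to-right models with $d+1$ states each cannot be decoded in time $O((nk)^{1-\varepsilon})$ at $n=k$.

**Normalization does not help.** Let $r_i$ be the sum of the transition weights $\exp w(i,j)$ leaving state $i$. Divide these weights by $r_i$. Multiply the emission weights of $i$ by $r_i$ and by a sufficiently small factor common to all states. Give the leftover emission probability to a fifth letter, and normalize the initial weights. The scores of all paths ending in a state $d$ shift by the same amount, and a path that stays in state $0$ gains at most $\ln2$ more. A constant gap remains after rounding to $O(\log nk)$ bits. With five letters, Theorem 3 therefore holds for the rounded log-probabilities of stochastic models.

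**The alphabet must be restricted.** A topology without isolated states has a spanning forest of stars with at least $k/2$ leaves. Up to reversing time, at least $k/4$ leaves have an edge to their center. Keep only these edges and the self-loops, all with score $0$.

Assign a vector $y\in\{0,1\}^D$ to each such leaf. For $1\le i\le D$, let it emit letters $i$ and $\bar i$ with scores $-y_i$ and $y_i$. Let it emit letters $+$ and $-$ with scores $1$ and $-1$. All other emission scores and all initial scores are $0$. For each vector $z$, write the letters $i$ with $z_i=1$, then $+$ and $-$, and then the corresponding letters $\bar i$. The best path scores $1$ if an orthogonal pair exists, and $0$ otherwise. Thus, with $2D+2$ letters, every such topology encodes Orthogonal Vectors in dimension $D$. Under SETH, Theorem 1 cannot extend to alphabets of size $\Theta(\log^2k)$, even for a single star.
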